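# Dataset Inference Without the Distribution: Optimal Ownership Resolution from the Victim's Own Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference lets the owner of a dataset test whether a suspect model was trained on it. Maini, Yaghini and Papernot showed that, against a linear learner, the owner succeeds with probability tending to one as the noise dimension $D$ grows. Their theorem assumes isotropic Gaussian noise, a known distribution, and disclosure of all $m$ training records. We remove all three assumptions and determine what is optimal without them.

Suppose the owner uses $k$ private records and $r\ge0$ held-out records, and let $n=k+r$. For Gaussian noise with arbitrary unknown covariance, we give an explicit verifier that is exactly minimax at finite sample sizes. Its success probability is $\Phi(\frac12\sqrt{kD_{\rm eff}/m})+o(1)$, where $D_{\rm eff}=\frac n3[1-(1-D/n)_+^3]$. The same value is optimal over a broad non-Gaussian class that includes all centered log-concave noise. It is achieved by a tester whose false-positive guarantee holds for every noise law and every independent model. We also find the exact error exponent as $D\to\infty$. Without held-out data, the number of records needed in high dimension is of order $\sqrt m$, and of order $m^{2/3}$ when signal and noise share coordinates.

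## 1 Introduction

Training data is expensive to collect and easy to copy. Dataset inference (DI) gives its owner a remedy after the fact: a model responds differently to records it was trained on, and many weak responses add up to strong evidence. Theorem 3 of Maini et al. (2021) makes this precise for a linear classifier. Using a normal approximation, it shows that a comparison of margins succeeds with probability $\Phi(\sqrt{D/8})$, where $\Phi$ is the standard Gaussian CDF.

The victim in that theorem knows the data distribution and draws a second dataset from it. Real owners rarely can, and their features are neither uncorrelated nor Gaussian. Correlation alone can defeat the margin comparison: when one direction carries almost all of the variance, it behaves as if $D=1$. This leads to our question: *how well can a victim resolve ownership when its own records are all it knows about the distribution?*

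Our starting observation is that the victim should whiten its features one at a time. Once $j$ features have been regressed out of $n$ records, the next is worth $(1-j/n)^2$ of a feature with known distribution. Summing these values gives the *effective dimension*

$$
D_{\rm eff}=\frac n3\Big[1-\Big(1-\frac Dn\Big)_+^3\Big].\tag{1}
$$

This is close to $D$ when $n\gg D$ and equals $n/3$ when $D\ge n$. We prove that no verifier does better.

Our contributions are:

- **An exactly optimal verifier.** For Gaussian data with unknown covariance, we solve the minimax problem at finite sample sizes and at every false-positive rate (Theorem 1).
- **A closed form for the success of DI.** The optimum is $\Phi(\frac12\sqrt{kD_{\rm eff}/m})+o(1)$ (Theorem 2). For $D>n$ we also obtain the exact error exponent (Theorem 3).
- **Non-Gaussian noise.** A tester that makes $k$ queries attains the same optimum under a fourth-moment condition, with or without held-out data (Theorem 4).
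- **General data.** When the input is not split into signal and noise coordinates, we give a necessary and sufficient condition for DI to succeed (Theorem 5).

## 2 Related Work

**Dataset Inference.** Szyller et al. (2023) analyze the margin comparison with $k$ private and $k$ fresh records. They obtain the false-positive rate $\Phi(-\sqrt{kD/8m})$, still for isotropic Gaussian noise and for that one test. Zhao et al. (2025) and Łapacz et al. (2026) develop empirical methods for owners who lack held-out data.

**Membership Inference.** Sankararaman et al. (2009) and Dwork et al. (2015) trace one record from an average with independent coordinates. The closest work to ours is by Haghifam et al. (2025). For one Gaussian record with unknown covariance $\Sigma$, and a mean perturbed by $\mathcal N(0,\rho^2\Sigma)$, they show that $\Omega(m+m^2\rho^2)$ reference records are necessary. Their upper bound uses $\Theta(D)$ reference records. We treat any number of private and reference records and find the exact optimum in every dimension. Appendix A.1 covers their perturbation.

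**Invariant Testing.** Our reduction is the Hunt–Stein argument (Lehmann and Romano, 2005, §8.5). Applying it to the triangular group is Stein's idea (James and Stein, 1961; Giri et al., 1963), and the weights $N+p+1-2j$ in Appendix A.2 are those of the James–Stein covariance estimator. Hoff (2016) shows that tests of row covariance invariant under the full linear group are trivial when columns outnumber rows. Our simple upper bound uses Hotelling's statistic in half as many dimensions as samples, as do Lopes et al. (2011). We analyze randomization by the method of Hoeffding (1952).

## 3 Threat Model and Definition of Dataset Inference

A victim $\mathcal V$ presents $k$ private records and $r\ge0$ reference records that the suspect has not seen. The suspect trains on $m$ records. This covers both a victim who reveals $k$ of $m$ stolen records and a thief who dilutes $k$ stolen records with $m-k$ of its own.

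We assume $n=k+r\ge3$ and $1\le k<m$. When $k=m$, the victim can simply recompute the suspect's weights.

**Definition 1 (Dataset Inference Experiment).** All records are independent draws from a distribution $\mathcal D$ that $\mathcal V$ does not know.

1. A uniform bit $b$ is drawn.
2. If $b=1$, the model $f$ is trained on the $k$ private records and $m-k$ new ones. If $b=0$, it is trained on $m$ new records.
3. A verifier $\psi$ receives $f$ and the $n$ records of $\mathcal V$. It outputs $1$ (stolen) or $0$ (inconclusive).

**Definition 2 (Minimax Error).** The minimax error over a class $\mathcal P$ of distributions is $\inf_\psi\sup_{\mathcal D\in\mathcal P}\mathbb P[\psi\ne b]$. The infimum includes randomized verifiers with white-box access to $f$.

## 4 Theoretical Limits

**Setup.** We study two models. Each associates a vector $z\in\mathbb R^D$ with a record $(x,y)$.

- In the *separated model*, $y$ is a uniform sign and $x=(yu,x_2)$. Here $u$ is fixed and the noise $x_2\in\mathbb R^D$ is independent of $y$. Put $z=yx_2$. The Gaussian class has $x_2\sim\mathcal N(0,\Sigma)$. Maini et al. treat $\Sigma=\sigma^2I$.
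- In the *general model*, $(x,y)$ has any law on $\mathbb R^D\times\{\pm1\}$. Put $z=yx$. The Gaussian class has $y$ uniform and $x\mid y\sim\mathcal N(y\mu,\Sigma)$.

Let $\mathcal E$ be the minimax error over the Gaussian class, with $\Sigma\succ0$ and $\mu$ arbitrary.

**Architecture.** We keep the learner of Maini et al., a linear classifier whose weight vector is $\sum yx$ over its training set. Up to a constant block in the separated model, its weights are therefore $w=\sum z$.

### 4.1 The Optimal Verifier

List the private records first, and let $\mathbf 1_k$ indicate their positions. Define an $N\times D$ matrix $Y$ and an $N\times N$ matrix $C$ as follows.

In the separated model, $N=n+1$, the rows of $Y$ are $z_1,\dots,z_n,w/\sqrt m$, and

$$
C=I+\frac{\mathbf 1_ke_N^\top+e_N\mathbf 1_k^\top}{\sqrt m},\qquad \lambda_\pm=1\pm\sqrt{k/m}.
$$

In the general model, $N=n$ and $\Gamma=I+\mathbf 1\mathbf 1^\top/m$. The matrix $Y$ is $\Gamma^{-1/2}$ times the matrix with rows $z_i-w/m$, and

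$$
C=I-\Gamma^{-1/2}\,\frac{\mathbf 1_k\mathbf 1^\top+\mathbf 1\mathbf 1_k^\top}{m}\,\Gamma^{-1/2},\qquad
\lambda_\pm=1+\frac{-k\pm\sqrt{kn(1+r/m)}}{m+n}.
$$

In both cases the eigenvalues of $C$ are $\lambda_+,\lambda_-,1,\dots,1$.

Let $p=\min(D,N)$. For $j\le p$, let $Q_j$ be the Gram–Schmidt orthonormalization of the first $j$ columns of $Y$. Set

$$
\Delta_j=\det(Q_j^\top C^{-1}Q_j),\qquad
L=(\det C)^{-p/2}\,\Delta_p^{-(N-p+1)/2}\prod_{j<p}\Delta_j^{-1}.\tag{2}
$$

Write $\mathbb E_0$ for expectation given $b=0$.

**Theorem 1 (Exact Minimax Verifier).** *In either Gaussian model, the law of $L$ given $b$ does not depend on $\mathcal D$. At every false-positive level, thresholding $L$ maximizes the worst-case detection probability among all verifiers. The verifier $\mathbb 1\{L>1\}$ attains $\mathcal E=\frac12\mathbb E_0\min(1,L)$. Moreover, with $\ell=\log(1/\lambda_-)$ and $q=\min(D,\lfloor(N-1)/2\rfloor)$,*

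$$
\tfrac14\cosh(\ell/2)^{-2p}\ \le\ \mathcal E\ \le\ \cosh(\ell/4)^{-q}.\tag{3}
$$

The proof is in Appendix A.2. For a first comparison, take the separated model with $r=0$ and $k\ge\max(0.6m,2D)$. Then (3) gives error at most $e^{-0.067D}$ for every covariance. The error stated by Maini et al. is $e^{-(0.0625+o(1))D}$, using isotropic noise, all $m$ records and $m$ fresh ones.

### 4.2 Success of Dataset Inference

Let $\kappa=\frac12[(\lambda_+-1)^2+(\lambda_--1)^2]$ and $s=\sqrt{\kappa D_{\rm eff}}$. Explicitly,

$$
\kappa=\frac km\quad\text{(separated)},\qquad
\kappa=\frac{k^2+kn(1+r/m)}{(m+n)^2}\quad\text{(general)}.
$$

**Theorem 2 (Success of DI with Unknown Covariance).** *As $\min(D,n)\to\infty$, uniformly in the other parameters,*

$$
1-\mathcal E=\Phi(s/2)+o(1).
$$

*At a fixed false-positive level $\alpha\in(0,1)$, the optimal worst-case detection probability is $\Phi(s+\Phi^{-1}(\alpha))+o(1)$.*

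The proof is in Appendix A.3. A victim who knows $\mathcal D$ can take $r$ as large as it likes. In the separated model the formula then gives error $\Phi(-\sqrt{kD/4m})$, so the margin comparison needs twice as many private records as the optimum. At the other extreme, $\mathcal E$ stops depending on $D$ once $D>n$. The next theorem identifies this floor.

**Theorem 3 (Error as $D\to\infty$).** *Let $h(\lambda)=(\lambda-1)/(\sqrt\lambda\log\lambda)$, with $h(1)=1$. If $D>n\to\infty$ and $k/m$ stays bounded away from $1$, then*

$$
\log\mathcal E=-\frac n2\log\big(h(\lambda_+)h(\lambda_-)\big)+o(n).
$$

*In particular, in the separated model with $k/m\to\tau^2$ and $0<\tau<1$,*

$$
\mathcal E^{2/n}\longrightarrow\frac{\sqrt{1-\tau^2}}{\tau^2}\,\log(1+\tau)\,\log\frac1{1-\tau}.
$$

The proof is in Appendix A.4.

**Example.** Take $m=50{,}000$ and $D=900$, as Maini et al. do, and evaluate the limiting formulas. With $k=2000$ and no reference data, $D_{\rm eff}\approx556$ and the success probability is $0.991$ for every covariance. The formula for the margin comparison gives $0.983$, and it requires isotropic noise and $2000$ fresh records. With $k=500$ and no reference data, the optimum is $0.74$, and increasing $D$ does not raise it.

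## 5 Dataset Inference Beyond Gaussian Noise

Fix $M\ge\sqrt2$ and $\delta\in(0,\frac12]$.

**Definition 3 (Regular Data).** A distribution is *regular* if $z$ has covariance $\Sigma\succ0$ and $\xi=\Sigma^{-1/2}(z-\mathbb Ez)$ satisfies

$$
\operatorname{Var}\big(\|\Pi\xi\|^2\big)\le M^2j^{2-2\delta}
$$

for every orthogonal projection $\Pi$ of every rank $j$. Let $\mathcal E_{\rm reg}$ be the minimax error over regular distributions.

This condition places no restriction on the spectrum of $\Sigma$. Gaussians satisfy it, so $\mathcal E_{\rm reg}\ge\mathcal E$. For suitable $M$, so do affine images of independent coordinates with bounded kurtosis, including discrete ones. All log-concave vectors satisfy it with $\delta=1/6$, by the thin-shell estimate of Guédon and Milman (2011). In the separated model, $z$ satisfies the condition whenever $x_2$ is centered and satisfies it.

### 5.1 Embedding Generation

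Consider the separated model. Fix $\epsilon\in(0,1)$ and keep the first $d=\min(D,\lfloor(1-\epsilon)n\rfloor)$ noise coordinates. Write $x_i\in\mathbb R^d$ for these coordinates of record $i$.

Compute the Cholesky factorization $\sum_{i\le n}x_ix_i^\top=R^\top R$, with $R$ upper triangular, and set

$$
a_j=(1-j/n)^2,\qquad W=R^{-1}\operatorname{diag}(a_1,\dots,a_d)R^{-\top}.
$$

If the Gram matrix is singular, set $W=0$. For each private record, the victim queries $f$ at the input with $Wx_i$ in the retained coordinates and zeros elsewhere. Call the real-valued response $c_i$. These queries do not use the labels.

### 5.2 Ownership Tester

Let $y=(y_1,\dots,y_k)$ be the private labels, and put $T(y')=\sum_{i\le k}y_i'c_i$. The p-value is the fraction of $y'\in\{\pm1\}^k$ with $T(y')\ge T(y)$. The tester outputs "stolen" if this is at most $\alpha$. It needs neither $m$ nor any parameter of $\mathcal D$.

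**Theorem 4 (Optimal DI for Non-Gaussian Noise).** *In the separated model, fix $\alpha\in(0,1)$ and let $D_\epsilon=\sum_{j\le d}a_j$.*

*(a) For every noise law and every model $f$ independent of the victim's records, linear or not, the false-positive probability is at most $\alpha$.*

*(b) As $k,D\to\infty$, uniformly over $m$, $r\ge0$ and regular distributions, the detection probability is*

$$
\Phi\big(\sqrt{kD_\epsilon/m}+\Phi^{-1}(\alpha)\big)+o(1),\qquad\text{and}\qquad D_\epsilon\ge(1-\epsilon^3-o(1))D_{\rm eff}.
$$

*(c) In the same limit,*

$$
1-\mathcal E_{\rm reg}=\Phi\Big(\tfrac12\sqrt{kD_{\rm eff}/m}\Big)+o(1).
$$

The proof is in Appendix A.6. In the general model, flipping labels changes the distribution, so we use a different tester, described in Appendix A.7.

**Theorem 5 (DI on General Data).** *In the general model, let $m,n,D\to\infty$. Then $\mathcal E_{\rm reg}\to0$ if and only if*

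$$
k\,\min(n,m)\,\min(D,n)/m^2\to\infty.
$$

Suppose now that $r=0$ and $k,D\to\infty$. By Theorems 4 and 5, the minimax error vanishes exactly under the following conditions, where $\gg$ means that the ratio tends to infinity.

| Model | Private records needed |
|---|---|
| Separated | $k\gg\max(\sqrt m,\ m/D)$ |
| General | $k\gg\max(m^{2/3},\ m/\sqrt D)$ |

## 6 Discussion and Conclusion

DI against the linear learner survives unknown, correlated and non-Gaussian noise, and it does not need held-out data. The cost is that $D$ must be replaced by $D_{\rm eff}\le n/3$. Beyond that point, only additional records improve the worst-case guarantee.

The results have limits. Like the theorem of Maini et al., our detection guarantees concern a fixed learner and do not cover every evasive thief. The lower bounds are worst-case over covariances, so a victim with structural knowledge may do better. We determine the error exponent for $D\le n$ only up to a constant factor. For non-Gaussian data in the general model, we determine the threshold but not the limiting curve.

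## References

- D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields*, 2018. arXiv:1509.02231.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- N. Giri, J. Kiefer and C. Stein. Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.*, 1963.
- O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *GAFA*, 2011.
- M. Haghifam, A. Smith and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.
- W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 1952.
- P. Hoff. Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.*, 2016.
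- W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- W. Łapacz, S. Pawlak, J. Dubiński, F. Boenisch and A. Dziedzic. Dataset usage inference without shadow models or held-out data. arXiv:2606.26257, 2026.
- E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd ed., 2005.
- M. Lopes, L. Jacob and M. Wainwright. A more powerful two-sample test in high dimensions using random projection. *NeurIPS*, 2011.
- P. Maini, M. Yaghini and N. Papernot. Dataset inference: Ownership resolution in machine learning. *ICLR*, 2021.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*, 1982.
- S. Sankararaman, G. Obozinski, M. Jordan and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.
- S. Szyller, R. Zhang, J. Liu and N. Asokan. On the robustness of dataset inference. *TMLR*, 2023.
- B. Zhao, P. Maini, F. Boenisch and A. Dziedzic. Unlocking post-hoc dataset inference with synthetic data. *ICML*, 2025.

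# Appendix

## A Proofs

Uniform limits are proved along arbitrary sequences of parameters and distributions, passing to subsequences when needed.

### A.1 Preliminaries

In both Gaussian models, the labels are independent of the vectors $z$ and have a fixed law. Hence every verifier is equivalent to a randomized test based on $Z=(z_1,\dots,z_n,w/m)$.

We have $\operatorname{Cov}(w)=m\Sigma$ and $\operatorname{Cov}(z_i,w)=b\,\mathbb 1\{i\le k\}\Sigma$. It follows that $Y$ is centered Gaussian with

$$
\operatorname{Cov}(Y_{ij},Y_{i'j'})=(C_b)_{ii'}\Sigma_{jj'},\qquad C_0=I,\quad C_1=C.\tag{4}
$$

For vectors $v,v'$, the matrix $vv'^\top+v'v^\top$ has eigenvalues $\langle v,v'\rangle\pm\|v\|\|v'\|$ and zeros. This gives $\lambda_\pm$ in the separated model. In the general model, use also

$$
\mathbf 1^\top\Gamma^{-1}\mathbf 1=\frac{nm}{m+n},\qquad
\mathbf 1_k^\top\Gamma^{-1}\mathbf 1=\frac{km}{m+n},\qquad
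\mathbf 1_k^\top\Gamma^{-1}\mathbf 1_k=\frac{k(m+r)}{m+n}.
$$

Since $k<m$ and $kn<m(m+r)$, both models satisfy

$$
0<\lambda_-<1\le\lambda_+\le2-\lambda_-.\tag{5}
$$

In particular, $\kappa\le1$, $\ell\ge\sqrt\kappa$ and $|\log\lambda_\pm|\le\ell$.

**Perturbed weights.** Suppose the suspect adds independent $\mathcal N(0,\nu\Sigma)$ noise to $w$. In the separated model, replace $m$ by $m+\nu$ in $Y$ and $C$. In the general model, take $\Gamma=I+t\mathbf 1\mathbf 1^\top$ with $t=(m+\nu)/m^2$, which gives

$$
\lambda_\pm=1+\frac{-k\pm\sqrt{kn(1+tr)}}{m(1+tn)}.
$$

Then (4), (5) and the invariance used below still hold. Theorems 1 and 2 therefore apply with these eigenvalues.

### A.2 Exact Minimax Verifier (Theorem 1)

**Reduction to $Q_p$.** Let $\mathcal G$ act on each component of $Z$ by $z\mapsto A^\top z+c$. Here $A$ is upper triangular with positive diagonal, and $c=0$ in the separated model. This group is solvable. It permutes the Gaussian distributions and preserves $b$.

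Fix a closed convex set $H\subset[0,1]^2$. Let $\mathcal K$ be the set of tests $\psi\in L^\infty$, $0\le\psi\le1$, whose pair of false-positive and detection probabilities lies in $H$ for every Gaussian distribution. This set is convex and weak-* compact. The maps $\psi\mapsto\psi\circ g$ are linear, weak-* continuous and preserve it.

The Markov–Kakutani theorem says that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. If $\mathcal K$ is nonempty, apply it successively along the derived series of $\mathcal G$. Each subgroup acts by commuting maps on the fixed set of its commutator subgroup. We obtain $\psi\in\mathcal K$ with $\psi\circ g=\psi$ almost everywhere, for each $g$.

By Fubini's theorem, for almost every $Z$ the function $g\mapsto\psi(gZ)$ equals $\psi(Z)$ Haar-almost everywhere. Redefine $\psi(Z)$ to be the almost-everywhere value of this function when it has one, and $0$ otherwise. This changes $\psi$ on a null set. It makes $\psi$ exactly invariant, because translations preserve Haar-null sets.

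An invariant test depends on $Z$ only through $Y$, and is unchanged by $Y\mapsto YA$. Almost every $Y$ has the form $[Q_p,\,0]A$, so the test is a function of $Q_p$.

Taking $H$ to be a half-plane or a quadrant intersected with $[0,1]^2$, we conclude that tests based on $Q_p$ suffice for both optimality criteria.

**The likelihood ratio.** Write $\Sigma=A^\top A$ with $A$ upper triangular with positive diagonal. Right multiplication by $A^{-1}$ leaves $Q=Q_p$ unchanged. Its law given $b$ is thus free of $\mathcal D$, and we may take $\Sigma=I$. For $b=0$, it is uniform over orthonormal $p$-frames.

Write the first $p$ columns of $Y$ as $QR$. Lebesgue measure becomes a constant times $\prod_jR_{jj}^{N-j}\,dR\,dQ$ (Muirhead, 1982, Theorem 2.1.13). Factor $Q^\top C^{-1}Q=K^\top K$ with $K$ upper triangular, so that $K_{jj}=(\Delta_j/\Delta_{j-1})^{1/2}$ and $\Delta_0=1$.

For $b=1$, the Gaussian density is a constant times $(\det C)^{-p/2}e^{-\|KR\|_F^2/2}$. The substitution $R\mapsto KR$ has Jacobian $\prod_jK_{jj}^{p-j+1}$. Integrating out $R$, the likelihood ratio of $Q$ is

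$$
(\det C)^{-p/2}\prod_{j\le p}K_{jj}^{-(N+p+1-2j)}=L.
$$

The Neyman–Pearson lemma now gives both optimality statements and the formula for $\mathcal E$.

**Lower bound in (3).** Cauchy–Schwarz gives $\mathbb E_0\min(1,L)\ge\frac12(\mathbb E_0\sqrt L)^2$. Hellinger affinity cannot decrease under a measurable map. Hence $\mathbb E_0\sqrt L$ is at least the affinity of $\mathcal N(0,I)^{\otimes p}$ and $\mathcal N(0,C)^{\otimes p}$, which is

$$
\prod_\pm\cosh\big(\tfrac12\log\lambda_\pm\big)^{-p/2}\ge\cosh(\ell/2)^{-p}.
$$

**Upper bound in (3).** Rotate the rows of $Y$ into an eigenbasis of $C$ and keep $q$ columns. The rows are now independent under both hypotheses. Let $v$ be the row belonging to $\lambda_-$. Let $G$ be the Gram matrix of $2q-1\le N-2$ rows belonging to the eigenvalue $1$.

Hotelling's statistic $v^\top G^{-1}v$ is distributed as $\lambda_-^b\,\chi/\chi'$, where $\chi,\chi'$ are independent $\chi_q^2$ variables. Declare "stolen" if it is below $e^{-\ell/2}$. Both error probabilities equal

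$$
\mathbb P[\chi>e^{\ell/2}\chi']\le\min_{0\le t<1}\big[(1-t)(1+te^{\ell/2})\big]^{-q/2}=\cosh(\ell/4)^{-q},
$$

by Chernoff's bound. ∎

### A.3 Success of DI with Unknown Covariance (Theorem 2)

We have $q\asymp p\asymp D_{\rm eff}$. If $s\to\infty$, then (3) and $\ell\ge\sqrt\kappa$ give $\mathcal E\to0$, which proves both claims. So assume $s\to s_0<\infty$.

**Notation.** Put $\theta_\pm=1/\lambda_\pm-1$ and $\Theta=\operatorname{diag}(\theta_+,\theta_-)$. Write $C^{-1}=I+V\Theta V^\top$, where $V$ has two orthonormal columns.

Work under $b=0$. Complete $Q_p$ to a Haar orthogonal matrix $\bar Q$. Then $U=\bar Q^\top V$ is a uniform $N\times2$ frame. Denoting its rows by $u_i^\top$, we have

$$
\Delta_j=\det(I+\Theta B_j),\qquad B_j=\sum_{i\le j}u_iu_i^\top.\tag{6}
$$

We may realize $U$ as

$$
u_i=N^{-1/2}S^{-1/2}g_i,\qquad S=\frac1N\sum_{i\le N}g_ig_i^\top,\qquad g_i\ \text{i.i.d. }\mathcal N(0,I_2).\tag{7}
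$$

Let $\eta=\|\Theta\|_F$. Since $\kappa=O(1/p)$, we have $\eta^2=2\kappa(1+o(1))=O(1/p)$.

Let $\omega_j=1$ for $j<p$ and $\omega_p=(N-p+1)/2$. Direct summation gives $\sum\omega_j\le N$, $\sum j\omega_j=pN/2$, and

$$
D':=p-\frac2{N^2}\sum_jj^2\omega_j=p-\frac{p^2}N+\frac{p^3-p}{3N^2}=(1+o(1))D_{\rm eff}.
$$

**Linearization.** For a unit vector $v$, the variable $v^\top B_jv$ is $\operatorname{Beta}(j/2,(N-j)/2)$, or equals $1$ if $j=N$. Its mean is $j/N$ and its variance is at most $2j/N^2$. By polarization, $\mathbb E\|B_j-\frac jNI\|_F=O(\sqrt p/N)$.

The map $B\mapsto\log\det(I+\Theta B)-\operatorname{tr}(\Theta B)$ is $O(\eta^2)$-Lipschitz on $0\preceq B\preceq I$. Therefore

$$
\log L=c_N-\operatorname{tr}\Big[\Theta\sum_j\omega_j\big(B_j-\tfrac jNI\big)\Big]+O_P(\eta^2\sqrt p),
$$

where the remainder tends to zero and

$$
c_N=\frac p2\log\det(I+\Theta)-\sum_j\omega_j\log\det\big(I+\tfrac jN\Theta\big).
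$$

The first-order terms of $c_N$ cancel. Taylor's formula gives $c_N=-\eta^2D'/4+O(p\eta^3)\to-s_0^2/2$.

**The linear term.** Put $\beta_i=(N+1-2i)/2$ for $i\le p$ and $\beta_i=-p/2$ for $p<i\le N$. Then $\sum\beta_i=0$ and $\sum\beta_i^2=N^2D'/4$. Using $\sum_{i\le N}u_iu_i^\top=I$,

$$
\sum_j\omega_j\big(B_j-\tfrac jNI\big)=\sum_i\beta_iu_iu_i^\top=S^{-1/2}JS^{-1/2},\qquad J=\frac1N\sum_i\beta_i(g_ig_i^\top-I).
$$

Here $S\to I$ in probability and $J=O_P(\sqrt p)$. The trace in the expansion of $\log L$ is therefore $\operatorname{tr}(\Theta J)+o_P(1)$.

Now $\operatorname{tr}(\Theta J)$ is a combination of independent centered $\chi_1^2$ variables. Its coefficients are at most $\eta\to0$ in absolute value, and its variance is $\eta^2D'/2\to s_0^2$. Lyapunov's theorem gives

$$
\log L\Rightarrow\mathcal N(-s_0^2/2,\,s_0^2).
$$

Hence $\mathcal E=\frac12\mathbb E_0\min(1,L)\to\Phi(-s_0/2)$. If $s_0>0$, Le Cam's third lemma gives the limit $\mathcal N(s_0^2/2,s_0^2)$ under $b=1$, and the detection probability follows. If $s_0=0$, the two laws of $Q_p$ merge in total variation and the detection probability tends to $\alpha$. ∎

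### A.4 Error as $D\to\infty$ (Theorem 3)

In both models $\lambda_-\ge\frac12(1-\sqrt{k/m})$, so $\lambda_\pm$ stay in a compact subset of $(0,2]$. We use (6) and (7), which hold for all parameters. Since $p=N$ and $\Delta_N=1/\det C$,

$$
L=(\lambda_+\lambda_-)^{-(N-1)/2}\prod_{j<N}\Delta_j^{-1}.
$$

Let $I_*=\frac12\log(h(\lambda_+)h(\lambda_-))$.

**Lower bound on $\mathcal E$.** Define $\pi_\pm(t)=\lambda_\pm^{-t}\big/\int_0^1\lambda_\pm^{-t'}dt'$. Then

$$
\int_0^1\pi_\pm=1,\qquad 1+\theta_\pm\int_0^t\pi_\pm=\lambda_\pm^{-t},\qquad-\int_0^1\log\pi_\pm=\log h(\lambda_\pm).
$$

Let $\tilde{\mathbb P}$ make the $g_i$ in (7) independent centered Gaussians with covariance $\operatorname{diag}(\pi_+(i/N),\pi_-(i/N))$. Under $\tilde{\mathbb P}$, Kolmogorov's maximal inequality gives, uniformly in $j$,

$$
\frac1N\sum_{i\le j}g_ig_i^\top=\operatorname{diag}\Big(\int_0^{j/N}\pi_+,\ \int_0^{j/N}\pi_-\Big)+o_P(1).
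$$

Thus $S\to I$ and $\Delta_j=(\lambda_+\lambda_-)^{-j/N}+o_P(1)$ uniformly. It follows that $\log L=o_P(N)$. By the law of large numbers,

$$
\frac1N\log\frac{d\tilde{\mathbb P}}{d\mathbb P_0}=\frac12\sum_\pm\int_0^1(\pi_\pm-1-\log\pi_\pm)+o_P(1)=I_*+o_P(1).
$$

Changing measure yields $\mathbb E_0\min(1,L)\ge e^{-NI_*-o(N)}$.

**One eigenvalue.** For a unit vector $v\in\mathbb R^N$, put $b_j=\sum_{i\le j}v_i^2$. With $\theta=1/\lambda-1$, define

$$
L_\lambda(v)=\lambda^{-(N-1)/2}\prod_{j<N}(1+\theta b_j)^{-1}.
$$

We claim that, for uniform $v$,

$$
\mathbb E\sqrt{L_\lambda(v)}\le h(\lambda)^{-(N-2)/2}.\tag{8}
$$

This is trivial for $\lambda=1$. Otherwise let $a=\log(1/\lambda)$. The vector $(b_1,\dots,b_{N-1})$ has density proportional to $\prod_{j\le N}(b_j-b_{j-1})^{-1/2}$ on the ordered simplex.

Substitute $1+\theta b_j=e^{at_j}$. This maps the simplex onto itself, with $t_0=0$ and $t_N=1$. We have $db_j=(a/\theta)e^{at_j}dt_j$, and Jensen's inequality gives

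$$
b_j-b_{j-1}\ge(a/\theta)\,(t_j-t_{j-1})\,e^{a(t_j+t_{j-1})/2}.
$$

In the resulting bound on $\mathbb E\sqrt{L_\lambda}$, every factor $e^{at_j}$ with $0<j<N$ cancels. What remains is the same probability density in the variables $t_j$, multiplied by

$$
(a/\theta)^{N/2-1}e^{a(N-2)/4}=h(\lambda)^{-(N-2)/2}.
$$

This proves (8).

**Upper bound on $\mathcal E$.** Let $v^+,v^-$ be the columns of $U$. Since $\theta_+\theta_-\le0$, expanding the determinant in (6) gives

$$
\Delta_j\ge\big(1+\theta_+(B_j)_{11}\big)\big(1+\theta_-(B_j)_{22}\big).
$$

Hence $L\le L_{\lambda_+}(v^+)L_{\lambda_-}(v^-)$.

Generate $(v^+,v^-)$ by applying Gram–Schmidt to independent uniform unit vectors $(v^+,v')$. The inner product $\langle v^+,v'\rangle$ is independent of $(v^+,v^-)$. With probability at least $3/4$, its absolute value is at most $2/\sqrt N$, and then $\|v'-v^-\|\le4/\sqrt N$.

The function $\log L_{\lambda_-}$ is $O(N)$-Lipschitz on the sphere. Restricting to this event and using independence, we obtain

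$$
\mathbb E_0\sqrt L\le\tfrac43e^{O(\sqrt N)}\,\mathbb E\sqrt{L_{\lambda_+}(v^+)}\ \mathbb E\sqrt{L_{\lambda_-}(v')}\le e^{-NI_*+O(\sqrt N)}.
$$

Since $\min(1,L)\le\sqrt L$, the theorem follows. ∎

### A.5 Gram Matrices of Regular Data

Regularity is preserved by invertible affine maps and by deleting coordinates. Let $\xi$ be centered, isotropic and regular, in dimension at most $d$. Any $A\succeq0$ is an integral of projections over $[0,\|A\|]$, so Minkowski's inequality gives

$$
\operatorname{Var}(\xi^\top A\xi)^{1/2}\le M\|A\|d^{1-\delta}.\tag{9}
$$

Also, $\mathbb E\langle v,\xi\rangle^4\le1+M^2$ for unit $v$, and $\mathbb E\|\xi\|^4\le(1+M^2)d^2$.

We use the following published result.

**Fact (Chafaï and Tikhomirov, 2018, Theorem 1.5).** *For each $d$, let $X_d\in\mathbb R^d$ be centered and isotropic. Suppose that the variables $\langle X_d,v\rangle^2$, over all $d$ and unit $v$, are uniformly integrable. Suppose also that*

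$$
\mathbb P\big[\|\Pi X_d\|^2\ge(1+f_1(j))j\big]\le f_2(j)
$$

*for all $d$ and all projections of rank $j$, where $0\le f_1\le1$ and $f_1,f_2\to0$. If $0<\liminf d/n_d\le\limsup d/n_d<1$, then the Gram matrix $G$ of $n_d$ independent copies of $X_d$ satisfies $\liminf\mathbb E\lambda_{\min}(G)/(\sqrt{n_d}-\sqrt d)^2\ge1$.*

**Lemma 1.** *Fix $\epsilon>0$. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be i.i.d., centered, isotropic and regular, with $d\to\infty$ and $d\le(1-\epsilon)n$. Let $G_j$ be the leading $j\times j$ block of $\sum\xi_i\xi_i^\top$. There is $c>0$ such that the event $\mathcal A=\{\lambda_{\min}(G_d)\ge cn\}$ has probability tending to $1$, and*

$$
\max_{j\le d}\ \mathbb E\Big[\mathbb 1_{\mathcal A}\Big|\operatorname{tr}G_j^{-1}-\frac j{n-j}\Big|\Big]=o(d/n).
$$

*Proof.* By Chebyshev's inequality, the Fact applies with $f_1(j)=j^{-\delta/2}$ and $f_2(j)=M^2j^{-\delta}$. Its conclusion is uniform over regular laws, since we may choose a nearly worst law in each dimension.

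Split $n-1$ of the records into blocks of size $\lceil d/(1-\epsilon/2)\rceil$, ignoring any remainder. The smallest eigenvalue is superadditive. So the Gram matrix of these $n-1$ records has $\mathbb E\lambda_{\min}\ge2cn$ for some $c>0$ and all large $d$.

Deleting record $i$ lowers $\lambda_{\min}$ by at most $\langle v,\xi_i\rangle^2$, where $v$ is a bottom unit eigenvector of the remaining Gram matrix. As $v$ is independent of $\xi_i$, the Efron–Stein inequality gives $\operatorname{Var}\lambda_{\min}\le n(1+M^2)$. Consequently each event

$$
\mathcal A_i=\{\lambda_{\min}(G_d-\xi_i\xi_i^\top)\ge cn\}\subset\mathcal A
$$

has probability $1-O(1/n)$.

The rest is a standard leave-one-out argument. Fix $j$ and truncate the vectors to $j$ coordinates. Put

$$
t_j=\operatorname{tr}G_j^{-1},\qquad G^{(i)}=G_j-\xi_i\xi_i^\top,\qquad h_i=\xi_i^\top G_j^{-1}\xi_i,\qquad F(t)=\frac t{1+t}.
$$

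On $\mathcal A_i$, the Sherman–Morrison formula gives $h_i=F(\xi_i^\top(G^{(i)})^{-1}\xi_i)$ and $0\le\operatorname{tr}(G^{(i)})^{-1}-t_j\le1/(cn)$. On $\mathcal A\setminus\mathcal A_i$, we have $|h_i-F(t_j)|\le(\|\xi_i\|^2+d)/(cn)$.

The vector $\xi_i$ is independent of $(\mathcal A_i,G^{(i)})$, and $F$ is $1$-Lipschitz. By (9),

$$
\mathbb E\big[\mathbb 1_{\mathcal A}|h_i-F(t_j)|\big]\le\frac{Md^{1-\delta}+1+2d\,\mathbb P[\mathcal A_i^c]}{cn}=o(d/n).
$$

Since $\sum_ih_i=j$, the same bound holds with $j/n$ in place of $h_i$. Finally, $F(j/(n-j))=j/n$. On $\mathcal A$ we have $t_j\le1/c$ and $j/(n-j)\le1/\epsilon$, and $F^{-1}$ is Lipschitz on the corresponding range. ∎

### A.6 Optimal DI for Non-Gaussian Noise (Theorem 4)

**Part (a).** Condition on $f$ and all the victim's noise vectors. The $c_i$ are then fixed, and $y$ is uniform on $\{\pm1\}^k$. At most an $\alpha$ fraction of sign vectors have p-value at most $\alpha$.

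**Part (b).** The bound on $D_\epsilon$ follows from $D_\epsilon=\frac n3[1-(1-d/n)^3]+O(1)$. Note that $D_\epsilon\asymp d\to\infty$.

Restrict all vectors to the retained coordinates. Replacing each $x$ by $A^\top x$, with $A$ upper triangular with positive diagonal, replaces $R$ by $RA$. It leaves $c_i=w^\top Wx_i$ unchanged. We may therefore assume that $z$ is isotropic. Since $x_ix_i^\top=z_iz_i^\top$, Lemma 1 applies, and we work on its event $\mathcal A$.

Let $y^{(0)}=y$, and let $y^{(1)},y^{(2)}$ be independent uniform sign vectors. Put $S_a=\sum_{i\le k}y_i^{(a)}x_i$. We claim that

$$
S_a^\top W^tS_{a'}=\frac{kD_\epsilon}{n^t}\big(\mathbb 1\{a=a'\}+o_P(1)\big),\qquad t=1,2.\tag{10}
$$

Let $X$ have rows $x_1^\top,\dots,x_n^\top$, and put $H=XW^tX^\top$. We have $\|W\|\le1/(cn)$ and $XWX^\top\preceq I$. Thus $H$ has rank at most $d$, norm at most $(cn)^{1-t}$, and diagonal entries $0\le H_{ii}\le\|x_i\|^2(cn)^{-t}$.

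By exchangeability, we may take the private positions to be a uniform $k$-subset independent of $X$. Given $X$, the left side of (10) then has mean $\mathbb 1\{a=a'\}\frac kn\operatorname{tr}H$. Its conditional variance is at most

$$
\frac kn\sum_iH_{ii}^2+\frac{2k^2}{n^2}\|H\|_F^2=O_P\Big(\frac{kd^2+k^2d}{n^{2t}}\Big)=o_P\Big(\frac{k^2d^2}{n^{2t}}\Big).
$$

It remains to compute the traces. For $t=1$, $\operatorname{tr}H=D_\epsilon$. For $t=2$, put $t_j=\operatorname{tr}G_j^{-1}$ and $t_0=0$. Since $R$ is triangular,

$$
\operatorname{tr}H=\sum_{j\le d}a_j^2\|R^{-1}e_j\|^2=\sum_{j\le d}a_j^2(t_j-t_{j-1}).
$$

After summation by parts, the $t_j$ have nonnegative coefficients with total at most $1$. Lemma 1 therefore gives

$$
\operatorname{tr}H=\sum_{j\le d}\frac{a_j^2\,n}{(n-j)(n-j+1)}+o_P(d/n)=\frac{D_\epsilon}n(1+o_P(1)).
$$

This proves (10).

Under $b=1$, write $w=S_0+\zeta$. Here $\zeta$ is a sum of $m-k$ independent copies of $z$, independent of the victim's records. Set $\sigma_*=\sqrt{mkD_\epsilon}/n$ and $s_\epsilon=\sqrt{kD_\epsilon/m}$. By (10) with $t=1$,

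$$
T(y^{(a)})/\sigma_*=s_\epsilon\big(\mathbb 1\{a=0\}+o_P(1)\big)+\langle WS_a,\zeta\rangle/\sigma_*.
$$

By (10) with $t=2$, the three final terms have conditional covariance matrix $(1-k/m)I_3+o_P(1)$.

*Case 1: $s_\epsilon\to\infty$.* The expected p-value is $\mathbb P[T(y^{(1)})\ge T(y^{(0)})]$, which tends to $0$. The detection probability thus tends to $1$.

*Case 2: $s_\epsilon\to s_0<\infty$.* Then $k/m\to0$ and $m-k\to\infty$. The one-dimensional marginals of $z$ have bounded fourth moments. Lyapunov's theorem, applied conditionally, and the Cramér–Wold device give

$$
\big(T(y^{(a)})/\sigma_*\big)_{a=0,1,2}\Rightarrow(s_0+Z_0,Z_1,Z_2),
$$

with $Z_0,Z_1,Z_2$ independent standard Gaussians.

Let $\hat F$ be the CDF of $T(y^{(1)})/\sigma_*$ given the records and $f$. Then $\mathbb E\hat F(t)\to\Phi(t)$ and $\mathbb E\hat F(t)^2\to\Phi(t)^2$. So $\hat F\to\Phi$ in probability, and monotonicity makes the convergence uniform. The p-value converges in law to $1-\Phi(s_0+Z_0)$, which proves (b).

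**Part (c).** Theorem 2 and $\mathcal E_{\rm reg}\ge\mathcal E$ give the lower bound on the error. For the upper bound, suppose first that $s\to s_0<\infty$. Apply (a) and (b) with $\alpha=\Phi(-s_0/2)$, and then let $\epsilon\downarrow0$. If $s\to\infty$, apply them with fixed $\alpha$, and then let $\alpha\downarrow0$. ∎

### A.7 DI on General Data (Theorem 5)

Since $m+r\le m+n\le2(m+r)$, we have $\kappa\asymp k\min(n,m)/m^2$. The quantity in the theorem is thus of order $s^2$. Necessity follows from Theorem 2.

Suppose $s\to\infty$. Keep only $\lceil k/s^{1/3}\rceil$ private records. Each of the three factors in the theorem shrinks by at most $s^{1/3}$, so the condition still holds. We may therefore assume $k/m\to0$.

**The tester.** Let $n_0=\lfloor(n-1)/6\rfloor$ and keep $d=\min(D,\lfloor n_0/2\rfloor)$ coordinates. Choose three disjoint groups of the victim's records:

- a set $I$ of $\lceil k/2\rceil$ private records;
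- a set $J$ of $n_0$ records;
- $n_0$ pairs $(z,z')$.

Let $G=\frac12\sum(z-z')(z-z')^\top$, summed over the pairs. With $\bar z_I,\bar z_J$ the group averages, put

$$
T=(\bar z_I-w/m)^\top G^{-1}(\bar z_J-w/m).
$$

Declare "stolen" if $G$ is invertible and $T<d/(2mn_0)$.

**Analysis.** The statistic is affine invariant, so take $z$ centered and isotropic. Expanding the squared norm shows that $(z-z')/\sqrt2$ is regular with constant $M+1$. By Lemma 1,

$$
\|G^{-1}\|=O_P(1/n),\qquad\operatorname{tr}G^{-1}\ge(1-o_P(1))\,d/n_0.
$$

Let $K$ be the set of the suspect's training records outside the pairs. Let $g$ be $1/m$ times the sum of its training vectors inside the pairs, so that $\mathbb E\|g\|^2\le kd/m^2$. The two vectors in $T$ are $\sum\gamma_iz_i-g$ and $\sum\gamma_i'z_i-g$, where

$$
\gamma=\mathbf 1_I/|I|-\mathbf 1_K/m,\qquad\gamma'=\mathbf 1_J/|J|-\mathbf 1_K/m.
$$

If $b=0$, then $\langle\gamma,\gamma'\rangle=1/m$. If $b=1$, then $I\subset K$ and $\langle\gamma,\gamma'\rangle\le|K|/m^2-1/m\le0$. In both cases,

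$$
\|\gamma\|^2=O(1/k),\qquad\|\gamma'\|^2=O\big(1/\min(n,m)\big),\qquad\sum_i|\gamma_i\gamma_i'|\le3/m.
$$

Condition on the pairs. The difference $T-\langle\gamma,\gamma'\rangle\operatorname{tr}G^{-1}$ is a sum of four terms. The table bounds the conditional standard deviation of the first three, which are centered, and the value of the fourth.

| Term | Bound | Ratio to $d/(mn)$ |
|---|---|---|
| Diagonal, by (9) | $3Md^{1-\delta}\lVert G^{-1}\rVert/m$ | $O_P(d^{-\delta})$ |
| Off-diagonal | $\sqrt{2d}\,\lVert\gamma\rVert\,\lVert\gamma'\rVert\,\lVert G^{-1}\rVert$ | $O_P(1/s)$ |
| Linear in $g$ | $\lVert\gamma+\gamma'\rVert\,\lVert g\rVert\,\lVert G^{-1}\rVert$ | $O_P(d^{-1/2})$ |
| $g^\top G^{-1}g$ | $\lVert g\rVert^2\,\lVert G^{-1}\rVert$ | $O_P(k/m)$ |

All four ratios tend to zero. Hence $mn_0T/d\ge1-o_P(1)$ when $b=0$, and $mn_0T/d\le o_P(1)$ when $b=1$. Both error probabilities tend to zero, uniformly over regular distributions. ∎
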